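# Optimal identification of independent blocks in high-dimensional time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leonardi et al. (2021) gave a consistent estimator of the decomposition of a random vector of fixed dimension into independent blocks of consecutive coordinates. We determine how much data this problem requires. Consider $n$ observations of an absolutely regular series in dimension $d$, with blocks of length at most $b$. The weakest dependence that allows exact recovery is, up to universal constants, $r((b+\log d)/n)$, where $r$ is an explicit function of the mixing coefficients. This holds for all $n$, $d$ and $b$ and for every mixing rate, summable or not. The bound is attained by a new penalized criterion, which tolerates dimensions exponential in $n$, whereas the original one can fail when $d\ge 50n$. For mixing coefficients of order $k^{-s}$, $s>1$, we also show that the threshold remains $\sqrt{(b+\log d)/n}$ when the blocks are arbitrary sets of coordinates.

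**Keywords:** Model selection, structure estimation, absolute regularity, minimax rate.

**MSC:** 62M10; 62C20; 60G10

## 1 Introduction

Suppose that $d$ sensors are placed along a pipeline, and that their readings at time $i$ form a vector $\mathbf X^{(i)}\in\mathbb R^d$. A reservoir between two sensors may make the readings upstream independent of those downstream. Several such points divide the vector into independent blocks, whose distributions can be estimated separately. In a large network $d$ may exceed the length $n$ of the record, and the readings may stay dependent over long periods. We ask how long the record must be for the blocks to be found.

Testing the independence of prescribed subvectors is a classical problem. It has been treated with distribution functions (Blum et al., 1961), kernels (Gretton et al., 2005) and distances (Székely et al., 2007). Yao and Zhou (2026) study when the independence of two entire processes can be tested consistently. Less is known when the subvectors have to be found. Castro et al. (2018) consider iid data on a finite alphabet, while Devijver and Gallopin (2018) and Marrelec and Giron (2023) consider iid Gaussian data. Ryabko (2017) recovers arbitrary partitions in fixed dimension, from iid data or, if the number of blocks is known, from ergodic data.

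The closest work is Leonardi et al. (2021). Their main theorem takes $d$ fixed and assumes an estimator of the distribution function whose uniform error is eventually at most $a_n$. It shows that a criterion with penalty $\lambda_n$ is strongly consistent if $\lambda_n\to0$ and $a_n/\lambda_n\to0$. They verify the assumption for iid data and for finite-valued series with exponential $\psi$-mixing. We replace this theorem with a finite-sample result for all absolutely regular series in $\mathbb R^d$, and prove that no estimator can improve on it by more than a universal factor. To our knowledge, the optimal rate had not been published even for iid data.

Section 2 defines the estimator and states the main theorem. Section 3 gives the matching lower bound, and Section 4 treats blocks that need not be intervals. Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2 Independent block estimator

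Let $\{\mathbf X^{(i)}:i\in\mathbb Z\}$ be a stationary process in $\mathbb R^d$ with marginal law $P$ and distribution function $F$, observed for $1\le i\le n$. Write $v{:}w=\{v,\dots,w\}$. For a function $G$ on $(-\infty,\infty]^d$ and $S\subseteq1{:}d$, let $G_S(\mathbf x)$ be the value of $G$ when the coordinates of $\mathbf x$ outside $S$ are replaced with $\infty$. For disjoint $S,S'$ put

$$\Delta_{S,S'}(G,\mathbf x)=G_{S\cup S'}(\mathbf x)-G_S(\mathbf x)G_{S'}(\mathbf x),\qquad D(S)=\sup_{\mathbf x}|\Delta_{S,S^c}(F,\mathbf x)|.$$

The target is the set of points of independence $U^*=\{u<d:D(1{:}u)=0\}$. Cutting $1{:}d$ after each $u\in U^*$ gives intervals, called blocks, which carry mutually independent subvectors.

A *profile* is a nonincreasing sequence $\beta=(\beta_k)_{k\ge0}$ with $\beta_0=1$ and limit $0$. The process has profile $\beta$ if, for each $k\ge1$, the joint law of $(\mathbf X^{(i)})_{i\le0}$ and $(\mathbf X^{(i)})_{i\ge k}$ is within total variation distance $\beta_k$ of the product of their laws. Every absolutely regular process has a profile.

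For $2\le b\le d$ and $\alpha>0$, let $\mathcal U(d,b,\alpha,\beta)$ be the class of stationary processes with profile $\beta$ whose blocks have length at most $b$ and which satisfy $D(1{:}u)\ge\alpha$ for every $u<d$ outside $U^*$. We call $\alpha$ the *gap*. It plays the role of the separation constant in equation (3) of Leonardi et al. (2021).

The profile enters the results through one function. Let $\Lambda(t)=\int_0^t\beta_{\lfloor y\rfloor}\,dy$. For $x>0$, let $L=L(x)$ be the unique positive solution of $\Lambda(L)=xL^2$, and define

$$r(x)=xL=\frac{\Lambda(L)}{L}=\sqrt{x\Lambda(L)}.\tag{1}$$

The function $r$ is nondecreasing and tends to $0$ at $0$. For real $a\ge1$ and integer $m\ge1$,

$$\min(1,\sqrt x)\le r(x)\le1,\qquad r(ax)\le\sqrt a\,r(x),\qquad\beta_m\le r(1/m).\tag{2}$$

The estimator uses the first half of the record to locate evidence of dependence and the second half to check it. Fix an integer $K\ge1$ with $n\ge4K$, and put $m=\lfloor n/(4K)\rfloor$. For $1\le k\le2K$, let $\widehat F_k$ be the empirical distribution function of the observations in the stretch

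$$J_k=\{2(k-1)m+1,\dots,(2k-1)m\}.$$

Let $\widehat F'$ be the pointwise median of $\widehat F_1,\dots,\widehat F_K$, and $\widehat F''$ that of $\widehat F_{K+1},\dots,\widehat F_{2K}$. Define

$$\widehat{\mathbf x}_{S,S'}\in\arg\max_{\mathbf x}|\Delta_{S,S'}(\widehat F',\mathbf x)|,\qquad T_{S,S'}=|\Delta_{S,S'}(\widehat F'',\widehat{\mathbf x}_{S,S'})|,\tag{3}$$

taking the first maximizer in a fixed enumeration of $(\mathbb Q\cup\{\infty\})^d$. With $T_u=\max_{v\le u<w}T_{v:u,\,(u+1):w}$, the criterion is

$$\mathrm{PL}(U)=\sum_{u\in U}T_u+\lambda\,(d-1-|U|).$$

Our estimator is its largest minimizer, $\widehat U_n=\{u:T_u\le\lambda\}$.

**Theorem 1** *There is a universal constant $C_0$ with the following property. If the process belongs to $\mathcal U(d,b,\alpha,\beta)$ and*

$$C_0\,r\Big(\frac{K+\log d}{n}\Big)\le\lambda\le\frac\alpha2,\qquad C_0\,r\Big(\frac{K+b+\log d}{n}\Big)\le\alpha,\tag{4}$$

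*then $\mathbb P(\widehat U_n\ne U^*)\le2e^{-K/32}+8\beta_m$.*

The estimator does not use $b$. The smallest penalty allowed by (4) does not use $\alpha$, and the largest does not use $\beta$.

**Remark 2** *The criterion also accepts a general estimator $\widehat F$ with values in $[0,1]$, if we set $T_{S,S'}=\sup_{\mathbf x}|\Delta_{S,S'}(\widehat F,\mathbf x)|$. When $\|\widehat F-F\|_\infty\le a_n$ we have $|T_u-D(1{:}u)|\le3a_n$. Under the assumption of Leonardi et al. (2021), strong consistency therefore needs only $3a_n\le\lambda_n\to0$.*

Theorem 1 gives strong consistency for every mixing rate, with no condition on the marginal law.

**Corollary 3** *Fix $d$ and $\beta$. For $j\ge1$, let $n_j$ be the least $n$ with $r(1/n)\le2^{-j}$, and put*

$$K_j=\lceil64\log(j+1)\rceil,\qquad\lambda_j=C_02^{-j}\sqrt{K_j+\log d}.$$

*For $n_j\le n<n_{j+1}$, compute the estimator from the first $n_j$ observations with parameters $K_j$ and $\lambda_j$. For every stationary process with profile $\beta$, it equals $U^*$ eventually almost surely.*

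For summable $\beta$, this penalty is of order $\sqrt{(\log\log n+\log d)/n}$.

A change of criterion is necessary in high dimension. Let $\widehat F$ be the empirical distribution function of the whole sample, and let $\widehat F^{\,U}$ be the product of its marginals over the intervals cut out by $U$. Leonardi et al. (2021) minimize

$$\|\widehat F^{\,U}-\widehat F\|_\infty+\lambda\,(|U|+1)^{-1}.\tag{5}$$

**Proposition 4** *Let $n\ge8$ and $d\ge50n$. There is an iid sequence with $b=2$ and gap $1/4$ such that, with probability at least $1-e^{-n/8}$, the set $U^*$ does not minimize (5) for any $\lambda>0$.*

On the same example, Theorem 1 allows $d$ up to $e^{cn}$ for large $n$, with $c>0$ universal.

## 3 Optimality of the estimator

The next result applies to all estimators, including those that know $b$, $\alpha$ and $\beta$.

**Theorem 5** *Let $n\ge1$, $2\le b\le d$ and $0<\delta\le1/4$, and let $\beta$ be any profile. If*

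$$\alpha\le\frac1{384}\,r\Big(\frac{b+\log(d/\delta)}{n}\Big),$$

*then every estimator of $U^*$ errs with probability greater than $\delta$ for some process in $\mathcal U(d,b,\alpha,\beta)$.*

Define the minimax gap $\alpha_n^*(\delta)$ as the infimum of the $\alpha$ for which some estimator errs with probability at most $\delta$ throughout $\mathcal U(d,b,\alpha,\beta)$.

**Corollary 6** *There is a universal constant $C_1$ such that, for $\delta=1/4$ and all $n,d,b,\beta$,*

$$\frac1{384}\,r\Big(\frac{b+\log(d/\delta)}{n}\Big)\le\alpha_n^*(\delta)\le C_1\,r\Big(\frac{b+\log(d/\delta)}{n}\Big).$$

*The same holds for $\delta<1/4$ whenever $\beta_{\lfloor n/(4K)\rfloor}\le\delta/16$, where $K=\lceil32\log(4/\delta)\rceil$.*

For example, take $\beta_k=(1+k)^{-s}$ and $x=(b+\log d)/n\le1$. With constants depending only on $s$,

$$\alpha_n^*(1/4)\asymp\begin{cases}\sqrt x,&s>1,\\ \sqrt{x\log(e/x)},&s=1,\\ x^{s/(1+s)},&0<s<1.\end{cases}$$

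In general $r(x)^2/x$ increases to $\sum_k\beta_k$ as $x\downarrow0$. Hence the iid rate is attainable if and only if the profile is summable.

Two further limitations apply to every method.

**Proposition 7** *(a) If $\alpha\le1/4$, every estimator errs with probability at least $\beta_{2n}/64$ for some process in $\mathcal U(d,b,\alpha,\beta)$.*

*(b) Let $1\le\ell\le n$ satisfy $\beta_\ell\ge\ell/n$. There are a process with profile $\beta$ and $U^*=1{:}(d-1)$, and an iid sequence with $U^*=2{:}(d-1)$ and gap $\ell/(40n)$, on which the error probabilities of every estimator add up to at least $3/4$.*

By (a), the error bound in Theorem 1 must contain a mixing term. Part (b) bears on the choice of penalty, which Leonardi et al. (2021) left open. For $\beta_k=(1+k)^{-s}$ with $s<1$, one can take $\ell/n$ of order $n^{-s/(1+s)}$, far above $n^{-1/2}$. So no data-driven rule is minimax both for this profile and for iid data.

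## 4 Blocks in arbitrary positions

Now let $\pi^*$ be the finest partition of $1{:}d$ into sets that carry mutually independent subvectors under $P$. Let $\mathcal P(d,b,\alpha,\beta)$ be the class of stationary processes with profile $\beta$ such that the blocks of $\pi^*$ have at most $b$ elements and $D(S)\ge\alpha$ whenever $S$ is not a union of blocks.

Use the statistics (3) with $K=1$. Call a nonempty set $W$ *linked* if $T_{S,W\setminus S}>\lambda$ for every nonempty proper subset $S$ of $W$. In particular, singletons are linked. Let $\widehat\pi_n$ be the family of maximal linked sets.

**Theorem 8** *Suppose that $\beta_k\le Ak^{-s}$ for all $k\ge1$, where $s>1$. If $n\ge4$ and $0<2\lambda\le\alpha\le1$, then throughout $\mathcal P(d,b,\alpha,\beta)$,*

$$\mathbb P(\widehat\pi_n\ne\pi^*)\le\frac{C(A,s)}{\lambda}\sqrt{\frac{b+\log d}{n}}.$$

*Moreover, Theorem 5 holds for the estimation of $\pi^*$ on $\mathcal P(d,b,\alpha,\beta)$. The minimax gap for $\pi^*$ at level $1/4$ is therefore of order $\min\{1,\sqrt{(b+\log d)/n}\}$.*

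Thus knowing that the blocks are intervals saves at most a constant factor. Controlling the statistics of all candidate blocks uniformly would cost $b\log(ed/b)$ in place of $b+\log d$. We avoid this because a set that meets $g$ blocks can be linked only if $g$ statistics are large together. Lemma 11 shows that these statistics concentrate as if they were independent, although each involves all $g$ blocks.

## 5 Discussion

For blocks of consecutive coordinates, Corollary 6 gives the joint effect of sample size, dimension, block length and serial dependence up to universal constants. The dimension enters only through its logarithm, even though $F$ itself cannot in general be estimated uniformly once $d$ is much larger than $n$.

Our results concern sample size and not running time. If a bound $w\ge b$ is known, one may keep only the statistics with $|S\cup S'|\le w$, and only linked sets of at most $w$ elements. The proofs are unchanged, and for fixed $w$ the cost is polynomial in $n$ and $d$. We do not know a fast optimal procedure for large blocks. Two other questions remain open: the rate for arbitrary partitions under slower mixing than in Theorem 8, and the confidence levels between those covered by Corollary 6 and Proposition 7(a).

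## 6 Proofs of theoretical results

Below, $C$ is a constant that may change from line to line. It is universal unless stated otherwise.

The function $\Lambda$ is concave, equals $t$ on $[0,1]$, and satisfies $\beta_{\lceil t\rceil}\le\Lambda(t)/t\downarrow0$. Hence $\Lambda(t)/t^2$ decreases strictly from $\infty$ to $0$, so $L$ is well defined and decreasing, with $L(1/m)\le m$. The stated properties of $r$ now follow from (1).

We use the coupling lemma of Berbee (1979) in its iterated form. Let $\zeta_1,\zeta_2,\dots$ be successive stretches of the process, at distance at least $q$ from each other. On an enlarged space there are copies $\zeta_k^*$ such that $\zeta_k^*$ has the law of $\zeta_k$, is independent of $(\zeta_j,\zeta_j^*)_{j<k}$, and differs from $\zeta_k$ with probability at most $\beta_q$. The *coupling at scale $q$* cuts the sample into consecutive segments of length $q$, the last possibly shorter, and applies this lemma separately to the odd and to the even segments.

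We also use the symmetrization, contraction, bounded differences and Bernstein inequalities (Boucheron et al., 2013). The last is needed in its one-sided form. Suppose each of $Z_1,\dots,Z_N$ has variance at most $v$ and is a sum of independent centered variables bounded *above* by $c$. Then

$$\mathbb E\max_jZ_j\le\sqrt{2v\log N}+\tfrac c3\log N.\tag{6}$$

A bracket for a set $A$ is a pair of Borel sets $A^-\subseteq A\subseteq A^+$, and its $Q$-size is $Q(A^+\setminus A^-)$. A class $\mathcal A$ has *complexity* $H\ge1$ if, for every probability measure $Q$ and integer $j\ge1$, there is a list of at most $e^{jH}$ pairs of $Q$-size at most $2^{-j}$ that contains a bracket for each $A\in\mathcal A$. A class of $N$ sets has complexity $\max(1,\log N)$. For Lebesgue measure, bounds like the next one are due to Gnewuch (2008).

**Lemma 9** *Given at most $d$ sets $B\subseteq1{:}d$ with $|B|\le b$, the orthants $\{\mathbf y:y_i\le x_i\text{ for all }i\in B\}$, $\mathbf x\in(-\infty,\infty]^d$, form a class of complexity $3b+\log d$.*

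**Proof:** Take $B=1{:}p$, and put $N=2^j$ and $\eta=1/(Np)$. Given $\mathbf x$, start with $E_0=\mathbb R^d$. At step $i$, let $\nu_i$ be the $i$th marginal of $Q(\cdot\cap E_{i-1})$, and let $\kappa_i=\lfloor\nu_i((x_i,\infty))/\eta\rfloor$. Let $I_i^-$ and $I_i^+$ be the intersection and the union of the half-lines $\{y\in\mathbb R:y\le t\}$ over all $t\in(-\infty,\infty]$ with $\lfloor\nu_i((t,\infty))/\eta\rfloor=\kappa_i$. Put $E_i=E_{i-1}\cap\{y_i\in I_i^-\}$. By monotone continuity,

$$\nu_i(I_i^+\setminus I_i^-)\le\eta,\qquad Q(E_{i-1}\setminus E_i)\ge\kappa_i\eta.$$

The sets $A^\pm=\bigcap_i\{y_i\in I_i^\pm\}$ bracket the orthant. Their difference lies in $\bigcup_i(E_{i-1}\cap\{y_i\in I_i^+\setminus I_i^-\})$, so it has measure at most $p\eta=2^{-j}$.

The bracket is determined by $(\kappa_1,\dots,\kappa_p)$, and $\sum_i\kappa_i\le Np$. There are at most $\binom{Np+p}{p}\le(e(N+1))^p\le e^{3jb}$ such vectors. Summing over $B$ ends the proof. □

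For finite classes, the next bound is essentially Proposition A.2 of Deb and Mukherjee (2024). Controlling variances by an auxiliary measure is an idea of Viennet (1997) and Rio (1998). Chaining from one side keeps the bound free of logarithms for every profile.

**Lemma 10** *If $\mathcal A$ is countable with complexity $H$, and $I\subseteq1{:}n$, then*

$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_{i\in I}\big(\mathbf 1_A(\mathbf X^{(i)})-P(A)\big)\Big|\le Cn\,r(H/n).$$

**Proof:** Put $x=H/n$. We may assume $x<1$, since otherwise $r(x)=1$. Let $q=\lceil L(x)\rceil\le2L(x)$. By (1) and concavity,

$$\beta_q\le r(x),\qquad qx\le2r(x),\qquad x\Lambda(q)\le2r(x)^2.\tag{7}$$

The coupling at scale $q$ changes the expectation by at most $n\beta_q$. Let $Z(E)=\sum_i(P(E)-\mathbf 1_E(\mathbf X^{*(i)}))$, the sum being over the $i\in I$ in odd segments. It suffices to bound $\mathbb E\sup_AZ(A)_+$. Indeed, the even segments are treated alike, and the opposite sign follows by taking complements, which preserves complexity.

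Let $\mu_0=P$. For $k\ge1$, let $\mu_k$ be the first marginal of the positive part of $\mathrm{Law}(\mathbf X^{(0)},\mathbf X^{(k)})-P\otimes P$. It has mass at most $\beta_k$, and

$$\mathrm{Cov}\big(\mathbf 1_E(\mathbf X^{(0)}),\mathbf 1_E(\mathbf X^{(k)})\big)\le\mu_k(E).$$

Put $\mu=\sum_{k<q}\mu_k$, which has mass at most $\Lambda(q)$, and $Q=\frac12(P+\mu/\mu(\mathbb R^d))$. Then $Z(E)$ is a sum of independent centered terms, one for each odd segment. Each term is at most $qP(E)\le2qQ(E)$, and $\mathrm{Var}\,Z(E)\le2n\mu(E)\le4n\Lambda(q)Q(E)$.

For $A\in\mathcal A$, let $A_j$ be the union of its lower brackets for $Q$ at levels $1,\dots,j$, with $A_0=\emptyset$. The sets $E_j=A_j\setminus A_{j-1}$ are disjoint subsets of $A$, with $Q(E_j)\le2^{1-j}$ and $\sum_jP(E_j)=P(A)$. Therefore

$$Z(A)\le\sum_{j\ge1}Z(E_j).$$

Let $\mathcal E_j$ consist of $\emptyset$ and all the possible sets $E_j$, so that $\log|\mathcal E_j|\le2j^2H$. By (6),

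$$\mathbb E\sup_AZ(A)_+\le\sum_j\mathbb E\max_{E\in\mathcal E_j}Z(E)\le C\sum_j\Big(j2^{-j/2}\sqrt{nH\Lambda(q)}+j^22^{-j}qH\Big).$$

By (7), this is at most $Cn\,r(x)$. □

By right continuity, suprema over orthants may be restricted to $\mathbf x\in(\mathbb Q\cup\{\infty\})^d$, so Lemma 10 applies to them.

**Proof of Theorem 1:** We begin with a median-of-means argument in the manner of Lugosi and Mendelson (2019). Couple the $2K$ stretches with independent copies, each differing from its original with probability at most $\beta_m$. Let $P_k$ be the empirical measure of the $k$th copy. For a countable class $\mathcal A$ of complexity $H$ and $\varepsilon>0$, put

$$V=\sup_{A\in\mathcal A}\sum_{k\le K}\min\{1,|P_k(A)-P(A)|/\varepsilon\}.$$

Symmetrization, contraction and desymmetrization give

$$\varepsilon\,\mathbb EV\le K\sup_A\mathbb E|P_1(A)-P(A)|+4\,\mathbb E\sup_A\Big|\sum_{k\le K}(P_k(A)-P(A))\Big|.$$

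By Lemma 10 for a single set, the first term is at most $CKr(1/m)$. Undoing the coupling and applying Lemma 10 to $I=J_1\cup\dots\cup J_K$ bounds the second by $4K\beta_m+C(n/m)r(H/n)$. Since $n/m\le8K$, (2) shows that $\mathbb EV\le K/8$ for

$$\varepsilon=C\,r((H+K)/n)$$

with $C$ large enough. Changing one copy changes $V$ by at most $1$, so $\mathbb P(V>K/4)\le e^{-K/32}$.

By Markov's inequality, the probability that at least $K/4$ of these $K$ stretches differ from their copies is at most $4\beta_m$. Outside these two events, for every $A\in\mathcal A$, more than half of the original stretches give $A$ a frequency within $\varepsilon$ of $P(A)$. The median frequency is then within $\varepsilon$ of $P(A)$ as well.

Apply this to the orthants on the true blocks. By Lemma 9, except with probability $e^{-K/32}+4\beta_m$,

$$\max_{B\text{ block}}\|\widehat F'_B-F_B\|_\infty\le\varepsilon':=C\,r((K+b+\log d)/n).$$

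The statistics $T_u$ evaluate $\widehat F''$ at no more than $3\binom{d+1}3\le d^3$ points. These points are determined by the first $K$ original stretches, which are independent of the last $K$ copies. Condition on those stretches and apply the bound for $V$ to the last $K$ copies, with $H=3\log d$. Except with probability $e^{-K/32}+4\beta_m$, at all these points

$$|\widehat F''-F|\le\varepsilon'':=C\,r((K+\log d)/n).$$

An error of at most $\varepsilon$ in each of the three values defining $\Delta$ changes it by at most $3\varepsilon$. If $u\in U^*$, then $\Delta_{v:u,(u+1):w}(F,\cdot)=0$ for all $v\le u<w$, so $T_u\le3\varepsilon''$. If $S$ is a nonempty proper subset of a block $B$, the definition (3) gives

$$T_{S,B\setminus S}\ge\sup_{\mathbf x}|\Delta_{S,B\setminus S}(F,\mathbf x)|-6\varepsilon'-3\varepsilon''.\tag{8}$$

For $u\notin U^*$, take the block $B$ containing $u$ and $u+1$, and $S=B\cap(1{:}u)$. The other blocks contribute a common factor with supremum $1$ to $\Delta_{1:u,(u+1):d}(F,\cdot)$. So the supremum in (8) equals $D(1{:}u)\ge\alpha$.

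For $C_0$ large enough, (4) implies $6\varepsilon''\le\lambda$ and $6\varepsilon'<\alpha/4$. Hence $T_u\le\lambda$ for $u\in U^*$, while $T_u>\alpha/2\ge\lambda$ for $u\notin U^*$. □

**Proof of Corollary 3:** The process belongs to $\mathcal U(d,d,\alpha,\beta)$ for some $\alpha>0$. By (2), $n_j\ge4^j$ and $r(a/n_j)\le\sqrt a\,2^{-j}$ for $a\ge1$. Thus for large $j$ we have $n_j\ge4K_j$, and (4) holds. The probability of error at stage $j$ is then at most $2(j+1)^{-2}+8\sqrt{8K_j}\,2^{-j}$. This is summable, and the Borel–Cantelli lemma applies. □

**Proof of Proposition 4:** Let $X_1=X_2$ be a fair bit, and let $X_3,\dots,X_d$ be uniform on $[0,1]$, independent of it and of each other. Then $U^*=2{:}(d-1)$ and the gap is $1/4$.

Each coordinate $j\ge3$ attains its sample maximum at a unique time. Some set of $\lfloor n/8\rfloor\ge n/16$ times carries at least $(d-2)/16\ge3n$ of these maxima. Put $x_j$ just below the maximum in the corresponding coordinates, and $x_j=\infty$ in the others. Then $\widehat F(\mathbf x)\ge7/8$, while $\widehat F^{\,U^*}(\mathbf x)\le(1-1/n)^{3n}<1/8$. So $\|\widehat F^{\,U^*}-\widehat F\|_\infty>3/4$.

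Let $U=1{:}(d-1)$. With probability at least $1-e^{-n/8}$, at most $3n/4$ of the observed bits are zero. In that case $\widehat F(\mathbf x)$ and $\widehat F^{\,U}(\mathbf x)$ both lie in $[0,3/4]$ when $\min(x_1,x_2)<1$. At all other points, $\widehat F^{\,U}=\widehat F^{\,U^*}$. Hence the first term of (5) is no larger at $U$ than at $U^*$, and the second is strictly smaller. □

**Proof of Theorem 5:** We use the second moment method (Ingster and Suslina, 2003) on processes that repeat a value for long periods, a device familiar from Doukhan et al. (1994).

*A family of processes.* Declare each interval $J\subset\mathbb Z$ of length $\ell\ge1$ active with probability $p_\ell$, and give it a mark $\mathbf V_J$ with law $M_\ell$. Give each time $i$ a background value $\mathbf Y_i$ with law $M_0$. All these choices are independent. Put $\mathbf X^{(i)}=\mathbf V_J$ if $J$ is the only active interval containing $i$, and $\mathbf X^{(i)}=\mathbf Y_i$ otherwise. This process is stationary, with marginal law

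$$\sum_{\ell\ge1}\pi_\ell M_\ell+\Big(1-\sum_{\ell\ge1}\pi_\ell\Big)M_0,\qquad\ell p_\ell\Big(1-\sum_jjp_j\Big)\le\pi_\ell\le\ell p_\ell.\tag{9}$$

Resample the variables attached to the intervals that contain both $0$ and $k$. This produces a copy of $(\mathbf X^{(i)})_{i\ge k}$ that is independent of $(\mathbf X^{(i)})_{i\le0}$. It agrees with the original unless one of those intervals is active before or after resampling. So the mixing coefficient at lag $k$ is at most

$$2\sum_{\ell>k}\ell p_\ell.\tag{10}$$

*Reduction to a second moment.* Put $H=\max\{\log(1/\delta),\log d,\lfloor b/4\rfloor\}>1$ and $L=L(H/n)$. Choose

$$w_\ell=\beta_{\ell-1}-\beta_\ell,\qquad p_\ell=\frac{w_\ell}{2\ell},\qquad\theta_\ell=\frac12\min(1,\ell/L).$$

By (10), the process has profile $\beta$. Note that $\sum_\ell w_\ell=1$ and $\sum_\ell w_\ell\min(\ell,L)=\Lambda(L)$.

Let $P_0$ be a law on $\mathbb R^d$, and let $(h_\omega)$ be a finite family of functions with $|h_\omega|\le1$ and mean zero under $P_0$. Under $\mathbb P_0$ take all $M_\ell=P_0$. Under $\mathbb P_\omega$ take $M_0=P_0$ and $M_\ell=(1+\theta_\ell h_\omega)P_0$ for $\ell\ge1$. By (9), the marginal law under $\mathbb P_\omega$ is $(1+\theta h_\omega)P_0$, where

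$$\theta=\sum_\ell\pi_\ell\theta_\ell\ge\frac{\Lambda(L)}{8L}=\frac{r(H/n)}8\ge16\alpha.$$

The last step uses (2) and $b+\log(d/\delta)\le9H$.

Reveal the active intervals that meet $1{:}n$, their marks, and $\mathbf Y_1,\dots,\mathbf Y_n$. These data determine the sample. Their likelihood ratio is $R_\omega=\prod_J(1+\theta_{|J|}h_\omega(\mathbf V_J))$, an almost surely finite product over the revealed intervals. With inner products taken in $L^2(P_0)$,

$$\mathbb E_0R_\omega R_{\omega'}=\prod_\ell\big(1+p_\ell\theta_\ell^2\langle h_\omega,h_{\omega'}\rangle\big)^{n+\ell-1}\le e^{I\langle h_\omega,h_{\omega'}\rangle},$$

where

$$I=\sum_\ell(n+\ell-1)p_\ell\theta_\ell^2\le\frac18\Big(\frac{n\Lambda(L)}{L^2}+1\Big)=\frac{H+1}8\le\frac H4.$$

Suppose that the target under each $\mathbb P_\omega$ differs from the target under $\mathbb P_0$, and that an estimator errs with probability at most $\delta$ under all these laws. Apply the Cauchy–Schwarz inequality to the average of the $R_\omega$, on the event that the estimator misses the target of $\mathbb P_0$. For independent uniform $\omega,\omega'$, this gives

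$$\chi:=\mathbb E\,e^{I\langle h_\omega,h_{\omega'}\rangle}\ge\frac{(1-\delta)^2}{\delta}\ge\frac9{16\delta}\ge\frac94.\tag{11}$$

We contradict (11) in each of three cases.

*Case $H=\log(1/\delta)$.* Let $P_0$ be uniform on $\{0,1\}^d$, and let $h_u(\mathbf y)=(-1)^{y_u+y_{u+1}}$. Under $(1+\theta h_u)P_0$, the only block with more than one element is $\{u,u+1\}$, and the gap is $\theta/4$. Using $h_1$ alone, we get $\chi\le\delta^{-1/4}<9/(16\delta)$.

*Case $H=\log d$.* Use the orthonormal family $h_1,\dots,h_{d-1}$. Then $\chi=1+(e^I-1)/(d-1)\le2$.

*Case $H=k:=\lfloor b/4\rfloor$.* Index the coordinates of $\mathbb R^{2k}$ by $\{\pm1,\dots,\pm k\}$. Let $N$ be uniform on this set, let $\zeta$ be an independent fair bit, and define $\mathbf Z$ by $Z_j=\mathbf 1\{N=j\}+2\zeta$. Under $P_0$, the first $4k$ coordinates are two independent copies $\mathbf Z,\mathbf Z'$, and the rest are independent fair bits. For $\sigma,\tau\in\{\pm1\}^k$, put

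$$g_\sigma(\mathbf Z)=\mathrm{sign}(N)\,\sigma_{|N|},\qquad h_{\sigma,\tau}=g_\sigma(\mathbf Z)g_\tau(\mathbf Z').$$

The perturbation by $h_{\sigma,\tau}$ preserves the laws of $\mathbf Z$ and of $\mathbf Z'$. Since $\{Z_j\le1\}=\{\zeta=0\}$ for every $j$, any $S$ that splits $\mathbf Z$ or $\mathbf Z'$ has $D(S)\ge1/4$.

The event $\{\zeta=0,\ g_\sigma(\mathbf Z)=1\}$ is an orthant in $\mathbf Z$, with thresholds in $\{0,1\}$, and has probability $1/4$. Under $(1+\theta h_{\sigma,\tau})P_0$, its intersection with the corresponding event for $\mathbf Z'$ and $\tau$ has probability $(1+\theta)/16$. So the perturbation merges the two blocks into one of length $4k\le b$, and $D(S)\ge\theta/16\ge\alpha$ for every $S$ that splits it.

Finally, $\langle h_\omega,h_{\omega'}\rangle$ is distributed as $\xi\xi'/k^2$, where $\xi,\xi'$ are independent sums of $k$ random signs. We have $\mathbb Ee^{t\xi}\le e^{kt^2/2}$. Integrating this over a Gaussian $t$ gives $\mathbb Ee^{a\xi^2/(2k)}\le(1-a)^{-1/2}$ for $0\le a<1$. Hence

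$$\chi\le\mathbb E\,e^{I^2\xi^2/(2k^3)}\le(1-I^2/k^2)^{-1/2}\le(15/16)^{-1/2}<9/4.\qquad\square$$

**Proof of Corollary 6:** The lower bound is Theorem 5. If $\beta_m\le\delta/16$, then $m\ge1$, and the upper bound follows from (2) and Theorem 1 with $\lambda=\alpha/2$.

There remains the case $\delta=1/4$, $K=89$ and $\beta_m>1/64$. Then either $n<4K$, or $1/64<r(1/m)\le\sqrt{8K}\,r(1/n)$. In both situations $r(1/n)$ is bounded below by a universal constant. This suffices because $\alpha_n^*\le1/4$: we always have $D\le1/4$, so a larger gap forces $U^*=1{:}(d-1)$. □

**Proof of Proposition 7:** Use the processes in the proof of Theorem 5 with a single interval length $\ell$. Let $P_0$ be uniform on $\{0,1\}^d$ and $h=h_1$.

(a) Take $\ell=2n+1$ and $p_\ell=\beta_{2n}/(2\ell)$, so that (10) gives profile $\beta$. Compare $M_0=M_\ell=P_0$ with $M_0=M_\ell=(1+h)P_0$, which has gap $1/4$. With probability at least $(n+2)p_\ell(1-3np_\ell)\ge\beta_{2n}/16$, exactly one active interval meets $1{:}n$ and it covers $1{:}n$. The sample then repeats a single draw. The two laws of this draw are at total variation distance $1/2$, so the two error probabilities add up to at least $\beta_{2n}/32$.

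(b) Take $p_\ell=1/(8n)$, so that (10) again gives profile $\beta$. Put $\theta=\pi_\ell/(1-\pi_\ell)$, $M_0=(1+\theta h)P_0$ and $M_\ell=(1-h)P_0$. By (9), the marginal law is $P_0$. The background sequence is iid with gap $\theta/4\ge7\ell/(256n)\ge\ell/(40n)$. The two samples coincide unless an active interval meets $1{:}n$, which has probability at most $2np_\ell=1/4$. □

Theorem 8 needs two more lemmas. The first uses the description of the fixed points of a disjunctive Boolean network by strongly connected components (see Jarrah et al., 2010), whose short proof we include.

**Lemma 11** *Let $Y_1,\dots,Y_g$ be independent. For each $j$, let $\xi_j$ be a centered function of $Y_j$ with $|\xi_j|\le1$, and let $h_j=\prod_{i\ne j}\mathbf 1\{Y_i\in A_{ij}\}$ for some measurable sets $A_{ij}$. Then $f=\sum_j\xi_jh_j$ is centered, and*

$$\mathbb P(|f|>y)\le2e^{-y^2/(6g)}\qquad\text{for all }y>0.$$

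**Proof:** Each term is centered because $\xi_j$ and $h_j$ are independent. For $i\ne j$, draw an arrow from $i$ to $j$ when $Y_i\notin A_{ij}$. Given $S\subseteq1{:}g$, let $E_i$ be the event that some arrow goes from $i$ into $S$. It depends only on $Y_i$, and $\prod_{j\in S}h_j=\prod_{i\le g}\mathbf 1_{E_i^c}$. Since $\xi_i$ is centered, $|\mathbb E\xi_i\mathbf 1_{E_i^c}|\le\mathbb P(E_i)$. Therefore

$$\Big|\mathbb E\prod_{j\in S}\xi_jh_j\Big|\le\prod_{i\in S}\mathbb P(E_i)\prod_{i\notin S}\mathbb P(E_i^c)=\mathbb P(S\text{ is stable}),$$

where $S$ is called *stable* if it equals the set of vertices with an arrow into $S$.

Fix the graph and consider its strongly connected components with at least two vertices. There are at most $g/2$ of them. A stable set $S$ contains every vertex from which it can be reached, so it contains each of these components or misses it entirely. From any vertex of $S$ one can follow arrows within $S$ forever, and so reach one of these components. Thus $S$ is exactly the set of vertices from which a component contained in $S$ can be reached.

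It follows that a stable set is determined by the components it contains, and that its size is at least twice their number. For $|t|\le1$ we obtain

$$\mathbb E\prod_j(1+t\xi_jh_j)\le\mathbb E\sum_{S\text{ stable}}|t|^{|S|}\le(1+t^2)^{g/2}.$$

Since $e^z\le(1+z)e^{z^2}$ for $|z|\le1/2$, this gives $\mathbb Ee^{tf}\le e^{3gt^2/2}$ for $|t|\le1/2$. For $y\le g$, apply Markov's inequality with $t=\pm y/(3g)$. For $y>g$, the probability is zero. □

From here on, $C$ may depend on $A$ and $s$. Write $\bar\psi$ for the average of $\psi(\mathbf X^{(i)})$ over a given stretch of length $m$. The point of the next lemma is that the weights may be much larger than $m$.

**Lemma 12** *Suppose that $\beta_k\le Ak^{-s}$ with $s>1$. Consider a finite family of functions $\psi$, centered under $P$, with $P(|\psi|>y)\le2e^{-y^2}$ for all $y>0$. Give them weights $M_\psi\ge1$ with $\sum_\psi e^{-M_\psi}\le1$. Then*

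$$\mathbb E\max_\psi\frac{|\bar\psi|}{\sqrt{M_\psi/m}}\le C.$$

**Proof:** Put $s'=(1+s)/2$, $\gamma=(s'-1)/(s'+1)$ and $\kappa=(1-1/s)/4$. For each $q\in\{1,2,4,\dots\}$, construct the coupling at scale $q$, and let $\eta_q$ be the proportion of the $m$ observations that it changes. Then $\Gamma=\sum_qq^{s'}\eta_q$ has mean at most $C$.

Fix $\psi$, and put $\rho=\sqrt{M_\psi/m}$ and $y_k=2^k\max(1,\rho)$. Decompose $\psi$ into

$$\psi_0=\psi\mathbf 1\{|\psi|\le y_0\},\qquad\psi_k=\psi\mathbf 1\{y_{k-1}<|\psi|\le y_k\}\quad(k\ge1).$$

If $\rho>1$, then $|\bar\psi_0-P\psi_0|\le2\rho$, and we set this term aside. In all other cases $P(\psi_k\ne0)\le p:=2e^{-y_k^2/4}$. The covariance of $\psi_k$ at lag $i$ is then at most $y_k^2\min(p,2\beta_i)$ in absolute value, and

$$\sum_{i\ge0}\min(p,2\beta_i)\le Cp^{1-1/s}\le Ce^{-\kappa y_k^2}.$$

So, at any scale $q$, the centered sum of $\psi_k$ over the coupled segments of one parity has variance at most $Cmy_k^2e^{-\kappa y_k^2}$. Its independent terms are bounded by $2qy_k$.

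A centered variable with $|V|\le c$ satisfies $\log\mathbb Ee^{tV}\le\frac12t^2e^{|t|c}\,\mathrm{Var}\,V$. Use this with $t=\pm\kappa y_k/(4q)$ for both parities. Except with probability $4e^{-w}$,

$$|\bar\psi_k-P\psi_k|\le C\Big(\frac{qw}{my_k}+\frac{y_k^3e^{-\kappa y_k^2/2}}q+\Gamma y_kq^{-s'}\Big).\tag{12}$$

Take $w=z(k+1)M_\psi$ with $z\ge1$, and let $q$ be the least power of two that is at least $2^{(1-\gamma)k}y_0/\rho$. Note that $\rho\le y_0$ and $(1-\gamma)s'=1+\gamma$. The three terms in (12) are therefore at most

$$2z(k+1)2^{-\gamma k}\rho,\qquad C2^{-k}\rho,\qquad\Gamma2^{-\gamma k}\rho.$$

Summing over $k$ gives $|\bar\psi|\le C(z+\Gamma)\rho$. Since $w\ge M_\psi+k+z-1$, the exceptional probabilities, summed over $\psi$ and $k$, are at most $Ce^{-z}$. Integrating over $z$ ends the proof. □

**Proof of Theorem 8:** Put $H=3b+\log d$, and note that $r(x)\le C\sqrt x$. It suffices to show that every block is linked and that no set meeting two blocks is linked.

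Let $\varepsilon'$ and $\varepsilon''$ be the largest uniform errors of $\widehat F'_B$ and $\widehat F''_B$ over the blocks $B$ of $\pi^*$. By Lemmas 9 and 10, both have mean at most $C\sqrt{H/m}$. Inequality (8) holds for these blocks, and its supremum equals $D(S)\ge2\lambda$. So every block is linked unless $6\varepsilon'+3\varepsilon''\ge\lambda$, which has probability at most $C\sqrt{H/m}/\lambda$.

Next, replace the second stretch with a copy independent of the first. This costs a probability of at most $\beta_m\le C\sqrt{H/m}/\lambda$. Condition on the first stretch, so that all the points $\widehat{\mathbf x}_{S,S'}$ are fixed.

Let $W$ meet exactly $g\ge2$ blocks, in the sets $W_1,\dots,W_g$. With $\mathbf x^j=\widehat{\mathbf x}_{W_j,W\setminus W_j}$, define

$$\xi_j(\mathbf y)=\mathbf 1\{\mathbf y_{W_j}\le\mathbf x^j_{W_j}\}-F_{W_j}(\mathbf x^j),\qquad h_j(\mathbf y)=\prod_{i\ne j}\mathbf 1\{\mathbf y_{W_i}\le\mathbf x^j_{W_i}\}.$$

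Taking averages over the second stretch,

$$T_{W_j,W\setminus W_j}=\big|\overline{\xi_jh_j}-\bar\xi_j\bar h_j\big|\le\big|\overline{\xi_jh_j}\big|+|\bar\xi_j|.\tag{13}$$

The subvectors indexed by $W_1,\dots,W_g$ are independent under $P$. By Lemma 11, for every $\sigma\in\{\pm1\}^g$ the two functions

$$(6g)^{-1/2}\sum_j\sigma_j\xi_jh_j,\qquad(6g)^{-1/2}\sum_j\sigma_j\xi_j$$

are centered and satisfy the tail condition of Lemma 12. Give them weight $gH$. At most $(d2^b)^g$ sets $W$ meet exactly $g$ blocks, so the weights are admissible:

$$\sum_{g\ge2}2\,(d2^{b+1})^ge^{-gH}\le\sum_{g\ge2}2\cdot5^{-g}<1.$$

Let $R$ be the maximum in Lemma 12 for this family. Average (13) over $j$, choosing the signs in each sum to match the absolute values. For all such $W$ simultaneously,

$$\min_jT_{W_j,W\setminus W_j}\le\frac2g\sqrt{6g}\,R\sqrt{gH/m}=2R\sqrt{6H/m}.$$

Since $\mathbb ER\le C$, none of these sets is linked, except with probability $C\sqrt{H/m}/\lambda$. As $m\ge n/8$, this proves the upper bound.

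For the lower bound, every process used in the three cases of the proof of Theorem 5 belongs to $\mathcal P(d,b,\alpha,\beta)$, and each perturbation changes $\pi^*$. That proof therefore applies unchanged. □
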